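\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\setlist{nosep}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}[Theorem]{Claim}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\dem}{\mathsf{Dem}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\OT}{\widetilde{O}}

\title{\bf Learning the Demand for All Bundle Prices:\\ $\widetilde\Theta(n^{5/4})$ Samples for Independent Values of Polynomial Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much data a seller needs to predict the demand, and hence the revenue, of every deterministic menu of bundle prices. The buyer is additive, with independent values in $[0,1]$ for $n$ items. When each value lies on a grid of polynomial size or has polynomially bounded density, we show that $\widetilde\Theta(n^{5/4}/\eps^2)$ samples are necessary and sufficient for total variation error $\eps$. The previous bounds were $\Omega(n/\eps^2)$ and $\OT(n^2/\eps^2)$. More generally, if bundles have at most $r$ items and $r$ exceeds an absolute constant, the sample complexity for these distributions is $\widetilde\Theta(nr^{1/4}/\eps^2)$ and the pricing query complexity is $\widetilde\Theta(n^2r^2/\eps^3)$. The same bounds hold for selecting, from a worst-case class of menus, one whose revenue is within $\eps r$ of the best. Some restriction on the distributions is necessary: without one, the sample complexity lies between $\Omega(nr^{1/3}/\eps^2)$ and $\OT(nr^{1/2}/\eps^2)$.
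\end{abstract}

\section{Introduction}

A deterministic mechanism for a single buyer is a menu: the seller lists bundles with prices, and the buyer takes a favorite. Item pricing, grand bundling, quantity discounts and two-part tariffs are all menus. A seller who can predict the buyer's response to every menu can compare all of these formats from one data set, under any production costs and any restrictions on what may be offered. A menu has up to $2^n$ parameters, but when item values are independent, polynomially many samples suffice for this task \cite{CD17}. We ask which polynomial is the right one.

Independence has repeatedly led to a sample complexity linear in the number of values. This is the case for single-item auctions \cite{GHZ19} and for all strongly monotone problems \cite{GHTZ21}. Teng and Wang \cite{TW25} obtained the same rate in a multi-parameter problem that is not monotone. They show that $\OT(n/\eps^2)$ samples determine the revenue of all item pricings for a unit-demand buyer, and that this is tight. They also introduce a multi-item \emph{pricing query} model, in which the learner names an item and a price and is told whether a fresh value reaches that price. In this model they need $\OT(n^2/\eps^3)$ queries.

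Their analysis relies on the buyer taking only one item. For a buyer who takes many, the best known bound is $\OT(n^2/\eps^2)$ samples, by the hybrid argument of Cai and Daskalakis \cite{CD17}. In this paper we show that the answer is neither linear nor quadratic.

\subsection{Our Results}

A menu has \emph{rank} $r$ if its bundles contain at most $r$ items. Rank $1$ is item pricing for a unit-demand buyer, and rank $n$ allows every deterministic menu for an additive buyer. Ties are broken by a fixed order. The \emph{demand} of a menu is the distribution of the buyer's choice. We consider two tasks.
\begin{itemize}
\item \emph{Demand estimation:} estimate the demand of all rank-$r$ menus simultaneously, each to total variation distance $\eps$.
\item \emph{Menu selection:} given a class of rank-$r$ menus, find one whose revenue is within $\eps r$ of the best in the class. Here $r$ is the largest possible payment.
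\end{itemize}
The first task yields revenue estimates for all menus, and these solve the second. We prove upper bounds for the first task and lower bounds for the second, so the bounds apply to both, and to uniform revenue estimation.

A product distribution on $[0,1]^n$ has \emph{resolution} $B$ if each marginal either is supported on a grid $\{0,1/b,\dots,1\}$ with integer $b\le B$, or has density at most $B$. The notation $\OT$ hides polylogarithmic factors in $n$, $B$, $1/\eps$ and $1/\delta$, where $\delta$ is the failure probability. All lower bounds are for $\delta=1/3$, $r_0\le r\le n$ and $\eps\le\eps_0$, where $r_0$ and $\eps_0>0$ are absolute constants.

\begin{Theorem}\label{thm:main}
For product distributions of resolution $B$, $\OT(nr^{1/4}/\eps^2)$ samples suffice for demand estimation. There is a class of rank-$r$ menus for which menu selection requires $\Omega(nr^{1/4}/\eps^2)$ samples, already at resolution $O(r^{1/4})$.
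\end{Theorem}

The estimator is the product of the empirical marginals. For $r=n$ and polynomial resolution, the theorem gives the rate $\widetilde\Theta(n^{5/4}/\eps^2)$. The upper bound extends to adaptive sequential mechanisms with several buyers (Corollary~\ref{cor:seq}).

The resolution enters only through its logarithm. Our second result shows that it cannot be removed altogether.

\begin{Theorem}\label{thm:arbitrary}
For arbitrary product distributions on $[0,1]^n$, $\OT(nr^{1/2}/\eps^2)$ samples suffice for demand estimation. There is a class of rank-$r$ menus for which menu selection requires $\Omega(nr^{1/3}/\eps^2)$ samples.
\end{Theorem}

We do not close the gap in Theorem~\ref{thm:arbitrary}. Our third result determines the pricing query complexity, which grows much faster with the rank.

\begin{Theorem}\label{thm:query}
For product distributions of resolution $B$, $\OT(n^2r^2/\eps^3)$ pricing queries suffice for demand estimation. There is a class of rank-$r$ menus for which menu selection requires $\Omega(n^2r^2/\eps^3)$ adaptive pricing queries, already at resolution $O(r/\eps)$.
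\end{Theorem}

\subsection{Technical Overview}

In this overview we take $r=n$ and ignore logarithms.

\paragraph{Sample Complexity Upper Bound}
The proofs in \cite{CD17,TW25} use only that the empirical CDFs are pointwise close to the true ones. This information cannot give a subquadratic bound: in Appendix~\ref{sec:query-lower}, changing each CDF by $O(\eps/n)$ changes the demand by $\eps$. We instead split the error from $N$ samples into local pieces, almost all of which preserve both mass and mean. We then bound the Fisher information that the buyer's choice carries about these pieces.

Given the other values, the choice depends on $v_i$ only through a threshold $t_i$. So we may discard the pieces far from $t_i$ and keep about $R$ of them at each scale. The remaining terms have total second moment $nR/N$, but they are correlated, because $t_i$ depends on the other values. The key step bounds each correlation by $1/(NR^3)$. It uses that $t_i$ is piecewise linear in $v_j$ with at most two kinks, and that a piece which preserves mass and mean is invisible to linear functions. The total is $(nR+n^2/R^3)/N$, and we take $R=n^{1/4}$.

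\paragraph{Sample Complexity Lower Bound}
We design a menu under which the buyer's choice acts as a statistical test. The menu contains two exponentially large families of two-part tariffs with random entry fees. The buyer prefers the first family with probability equal to the logistic function of $\sum_i\gamma_i(v_i)$. On a grid of $k$ values, the $\gamma_i$ can be arbitrary functions of size $1/k^2$. Their sum fluctuates by $\sqrt n/k^2$, which is a constant for $k\approx n^{1/4}$. The learner must therefore estimate $n^{1/4}$ probabilities per item. Running the construction at many widely separated scales raises this to $n^{1/3}$.

\paragraph{Query Complexity Upper Bound}
Following \cite{TW25}, we estimate tail probabilities with small relative error by bisection. Relative error $\eps/r$ suffices because the purchase probabilities sum to at most $r$.

\paragraph{Query Complexity Lower Bound}
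We add a small surcharge to bundles of odd size. A buyer who is indifferent about even one item avoids it, so the parity of the purchase detects ties. The seller then has to find, for most items, a hidden grid point of zero probability.

\subsection{Discussion on Estimation and Optimization}

Our lower bounds for menu selection concern a worst-case class. They do not apply to maximizing revenue over \emph{all} menus. In that problem one may round values to multiples of $\eps^2$ and discount prices by a factor $1-\eps$, by an argument due to Nisan \cite{BBHM05,CHK07}. Then $O(n/\eps^4)$ samples suffice by \cite[Theorem 1]{GHTZ21}. Theorem~\ref{thm:main} thus gives a separation for an additive buyer at small constant $\eps$: finding a near-optimal menu takes $O(n)$ samples, whereas evaluating all menus takes $\Omega(n^{5/4})$. In particular, the uniform revenue guarantee behind the linear bound of \cite{TW25} does not extend to bundles, for any estimator.

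\subsection{Related Work}

\paragraph{Sample complexity}
Following \cite{CR14}, tight bounds for single-parameter auctions were obtained in \cite{GHZ19,CHMY23}. For several items, \cite{MR16,BSV16} bound the complexity of classes of mechanisms without assuming independence, and \cite{DHN14} gives exponential lower bounds for correlated values. Under independence, near-optimal mechanisms can be learned from polynomially many samples \cite{GW21,GHTZ21}. At $r=1$, Theorem~\ref{thm:arbitrary} recovers the sample upper bound of \cite{TW25}, up to logarithms.

\paragraph{Uniform convergence under product distributions}
Cai and Daskalakis \cite{CD17} replace one marginal at a time, and apply this to the bundle chosen by a constrained-additive buyer. Their argument works for all menus and gives $\OT(n^2/\eps^2)$. The bound for product distributions in the recent general treatment \cite{HMS26} is also quadratic in $n$. For supports of size $B$, the whole distribution can be learned from $O(nB/\eps^2)$ samples \cite{GHTZ21}. Theorem~\ref{thm:main} shows that for menus this linear growth in $B$ stops at about $r^{1/4}$.

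\paragraph{Pricing queries}
Single-item pricing queries are studied in \cite{LSTW23,TWZ26,JTWZ26}. Our query lower bound hides a shifted atom in each marginal, as in \cite{LSTW23} and the ex-ante bound of \cite{TW25}. The parity menu is what produces the factor $r^2$. The bound requires $r\ge r_0$, so it does not address the rank-one conjecture of \cite{TW25}.

\paragraph{Techniques}
Our decomposition follows the construction of wavelets with vanishing moments on irregular grids \cite{Swe98}. The second-moment calculation is modeled on the variance formula for the Skorokhod integral \cite{Nua06}. The sample lower bounds use the logit formula \cite{McF74}, and their multi-scale version is inspired by the generalized random energy model \cite{Der85}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:sample-upper} and~\ref{sec:query-upper} prove the upper bounds for samples and for queries. Appendices~\ref{sec:sample-lower} and~\ref{sec:query-lower} prove the corresponding lower bounds.

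\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The value vector $v\in[0,1]^n$ is drawn from $\bD=D_1\times\dots\times D_n$, and $v(S)=\sum_{i\in S}v_i$. A rank-$r$ menu $M$ is a finite ordered list of \emph{options} $(S,p)$ with $|S|\le r$ and $p\ge0$, including $(\emptyset,0)$. The buyer chooses the first option that maximizes $v(S)-p$. We write $\dem_{\bD}(M)$ for the law of this option and $\rev_{\bD}(M)$ for its expected price. The model covers a buyer who is additive subject to any downward-closed constraint of rank $r$: replace each bundle by all its feasible subsets, at the same price.

A sample is an independent draw from $\bD$. A pricing query $(i,p)$ returns $\one[v_i\ge p]$ for a fresh $v_i\sim D_i$. We place no limit on computation. The letters $c,C$ denote positive absolute constants that may change from line to line, and $|A|$ is the length of an interval $A$.

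\subsection{Thresholds}

We may assume that the menu contains $(\{i\},2)$ for every $i$, since these options are never chosen. Define
\[
t_i(v_{-i})=\max_{(S,p):\,i\notin S}\big(v(S)-p\big)-\max_{(S,p):\,i\in S}\big(v(S\setminus\{i\})-p\big).
\]

\begin{Lemma}\label{lem:threshold}
(a) For fixed $v_{-i}$, the buyer chooses one fixed option containing $i$ when $v_i>t_i$, one fixed option not containing $i$ when $v_i<t_i$, and one of these two when $v_i=t_i$.

(b) For $j\ne i$, as a function of $v_j$ alone, $t_i$ is continuous, has constant slope $+1$ or $-1$ on one interval (possibly empty or unbounded), and is constant on each side of it.
\end{Lemma}
\begin{proof}
The first maximizer among the options containing $i$ does not depend on $v_i$, and neither does the first maximizer among the others. This gives (a). Each of the two maxima defining $t_i$ has the form $\max\{\alpha,\beta+v_j\}$, where one of $\alpha,\beta$ may be $-\infty$. So the derivative of $t_i$ is $\one[v_j>y_1]-\one[v_j>y_2]$ for some $y_1,y_2\in[-\infty,\infty]$. This gives (b).
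\end{proof}

\subsection{Distribution Distance Metrics}

We use the total variation distance $d_{TV}$ and the Hellinger distance, given by $d_H^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$. They satisfy $d_H^2\le d_{TV}\le\sqrt2\,d_H$. The Kolmogorov distance $d_K$ is the supremum distance between CDFs. Replacing one marginal at a time and using Lemma~\ref{lem:threshold}(a) gives the hybrid bound of \cite{CD17}: for product distributions $\bD,\bD'$,
\begin{equation}\label{eq:hybrid}
d_{TV}\big(\dem_{\bD}(M),\dem_{\bD'}(M)\big)\le\sum_i d_K(D_i,D_i').
\end{equation}

\subsection{Concentration Inequalities}

Let $\nu$ be the empirical measure of $N$ independent uniform points of $(0,1]$, minus Lebesgue measure. Suppose $|f|\le\one_I$ for an interval $I$ of length at least $L/N$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:bernstein}
\Big|\int f\,d\nu\Big|\le3\sqrt{|I|L/N}.
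\end{equation}

\section{$nr^{1/4}/\eps^2$ Upper Bound for Sample Complexity}\label{sec:sample-upper}

The following theorem implies the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:arbitrary}.

\begin{Theorem}\label{thm:upper}
Let $\bE$ be the product of the empirical marginals of $N$ samples from $\bD$, and let $L=\log(30nNB/\delta)$. With probability at least $1-\delta$, the following hold for all rank-$r$ menus $M$.
\begin{enumerate}[label=(\alph*)]
\item If $\bD$ has resolution $B$, then $d_H(\dem_{\bD}(M),\dem_{\bE}(M))\le CL^3\sqrt{nr^{1/4}/N}$.
\item For any $\bD$, taking $B=1$ in the definition of $L$, $d_{TV}(\dem_{\bD}(M),\dem_{\bE}(M))\le CL^3\sqrt{nr^{1/2}/N}$.
\end{enumerate}
\end{Theorem}

\subsection{Main Steps for Theorem~\ref{thm:upper}}

We work with quantiles. Write $v_i=\phi_i(x_i)$, where $x_i$ is uniform on $(0,1]$ and $\phi_i$ is non-increasing with values in the support of $D_i$. The samples are generated in the same way.

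A \emph{cell} of level $\ell$ is an interval $((a-1)2^{-\ell},a2^{-\ell}]\subseteq(0,1]$ with integer $a$. For a cell $I$, let $I^*$ be the union of $I$ and its neighbors at the same level. Let $h$ be the largest integer with $2^{-h}\ge C_0L/N$, for a large constant $C_0$. We may assume $h\ge0$, since otherwise the theorem is trivial.

\medskip\noindent\textbf{Step 1: Split the sampling error into local pieces.}

\begin{Lemma}\label{lem:decomp}
With probability at least $1-\delta$, there are functions $g_{i,I}$, one for each item $i$ and each cell $I$ of level less than $h$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $g_{i,I}$ is supported on $I^*$, $\int g_{i,I}=0$, and $\|g_{i,I}\|_\infty\le6\sqrt{L/(|I|N)}$.
\item $\int g_{i,I}\,\phi_i=0$, unless $I$ is the first or last cell of its level.
\item The density $\rho_i=1+\sum_Ig_{i,I}$ takes values in $[1/2,3/2]$. Its Kolmogorov distance from the empirical law of $x_i$ is $O(L/N)$.
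\end{enumerate}
\end{Lemma}

This event does not involve the menu. We fix such functions from now on.

\medskip\noindent\textbf{Step 2: The choice reveals little about the pieces.}
A \emph{block} is either the first cell of a level, or the set of all cells of one length $m$ inside a band $(w,2w]$, where $w\in\{m,2m,4m,\dots,1/2\}$. The cells of level less than $h$ are partitioned into $O(L^2)$ blocks.

\begin{Lemma}\label{lem:key}
Let $x_1,\dots,x_n$ be independent, with densities $\mu_i$ taking values in $[1/2,3/2]$. Let $\Psi$ be any real function of the option chosen from a rank-$r$ menu. For a block $\mathcal B$, put
\[
Z_{\mathcal B}=\sum_i\sum_{I\in\mathcal B}\frac{g_{i,I}(x_i)}{\mu_i(x_i)}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $\bD$ has resolution $B$, then $|\E[\Psi Z_{\mathcal B}]|\le CL\sqrt{nr^{1/4}/N}\cdot\sqrt{\E\Psi^2}$.
\item For any $\bD$, $|\E[\Psi Z_{\mathcal B}]|\le CL\sqrt{nr^{1/2}/N}\cdot\|\Psi\|_\infty$.
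\end{enumerate}
\end{Lemma}

\noindent\textbf{Step 3: Interpolate.} We deduce the theorem now, and prove the two lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $u\in[0,1]$, let $P_u$ be the demand of $M$ when $x_i$ has density $\mu_i=1+u(\rho_i-1)$. Then $P_0=\dem_{\bD}(M)$, and the support of $P_u$ does not depend on $u$. By the product rule,
\[
\sum_o\Psi(o)\,\frac{d}{du}P_u(o)=\sum_{\mathcal B}\E[\Psi Z_{\mathcal B}].
\]
In case (a), take $\Psi=P_u'/P_u$. Lemma~\ref{lem:key}(a) gives $\sum_oP_u'(o)^2/P_u(o)\le\Gamma^2$, where $\Gamma=CL^3\sqrt{nr^{1/4}/N}$. So the vector $\sqrt{P_u}$ moves at Euclidean speed at most $\Gamma/2$, and $d_H(P_0,P_1)\le\Gamma$. In case (b), take $\Psi$ to be an indicator and integrate over $u$. This gives $d_{TV}(P_0,P_1)\le CL^3\sqrt{nr^{1/2}/N}$.

Finally, Lemma~\ref{lem:decomp}(iii) and \eqref{eq:hybrid} give $d_{TV}(P_1,\dem_{\bE}(M))=O(nL/N)$. Hence both distances between $P_1$ and $\dem_{\bE}(M)$ are $O(\sqrt{nL/N})$, and the triangle inequality completes the proof.
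\end{proof}

\subsection{Proof of Lemma~\ref{lem:decomp}}

Fix an item and drop its index. For each level $\ell$ and point $x$, we define a probability density $\kappa_\ell(x,\cdot)$. Let $I$ be the level-$\ell$ cell containing $x$. If $I$ is first or last, $\kappa_\ell(x,\cdot)$ is uniform on $I$. Otherwise, by monotonicity, $\phi(x)$ lies between the averages of $\phi$ on the two neighbors of $I$. We let $\kappa_\ell(x,\cdot)$ be the mixture of the uniform densities on these neighbors for which
\[
\int\kappa_\ell(x,y)\phi(y)\,dy=\phi(x),
\]
using equal weights if the two averages coincide. With $\nu$ as in \eqref{eq:bernstein}, define for a cell $I$ of level $\ell<h$
\[
g_I(y)=\int_I\big(\kappa_{\ell+1}(x,y)-\kappa_\ell(x,y)\big)\,\nu(dx).
\]
This function is supported on $I^*$ and has integral zero. If $I$ is neither first nor last, the same is true of its two children, and (ii) follows.

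The function $g_I$ is constant on each of the at most six cells of level $\ell+1$ in $I^*$. Its integral over such a cell is $\int f\,d\nu$ for a deterministic $f$ with $|f|\le\one_I$. Apply \eqref{eq:bernstein} to all these functions, and to the indicators of the level-$h$ cells. There are at most $12nN$ functions over all items, so the failure probability is at most $\delta$. This gives the bound in (i). It also shows that every level-$h$ cell has empirical mass at most $2\cdot2^{-h}$.

A point lies in at most three sets $I^*$ per level. Therefore $|\rho-1|\le18\sum_{\ell<h}\sqrt{2^\ell L/N}\le1/2$ for large $C_0$. Since $\kappa_0\equiv1$ and $\nu$ has total mass zero, the sum defining $\rho$ telescopes to $\rho(y)=1+\int\kappa_h(x,y)\,\nu(dx)$. So at a point $z$, the CDF of $\rho$ and the empirical CDF differ by
\[
\int\Big(\int_0^z\kappa_h(x,y)\,dy-\one[x\le z]\Big)\nu(dx).
\]
The integrand is at most $1$ in absolute value and vanishes outside four level-$h$ cells. The difference is thus $O(2^{-h})=O(L/N)$. \qed

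\subsection{Localizing at the Thresholds: Proof of Lemma~\ref{lem:key}}

Let $m$ be the length of the cells of $\mathcal B$. Lemma~\ref{lem:decomp}(i) gives $\|g_{i,I}\|_1\le18\sqrt{mL/N}$. Since the supports overlap at most three times, it also gives
\begin{equation}\label{eq:diag}
\int\frac{\big(\sum_{I\in\mathcal B}a_Ig_{i,I}\big)^2}{\mu_i}\le\frac{CKL}{N}
\qquad\text{if all $a_I\in[0,1]$ and at most $K$ are nonzero.}
\end{equation}
The terms of $Z_{\mathcal B}$ that belong to different items are independent and have mean zero. Hence
\begin{equation}\label{eq:few}
\text{any fixed $K$ cells per item contribute at most }C\sqrt{nKL/N}\cdot\sqrt{\E\Psi^2}\text{ to }|\E[\Psi Z_{\mathcal B}]|.
\end{equation}
This settles blocks with one cell. From now on, $\mathcal B$ fills a band $A=(w,2w]$.

Call item $j$ \emph{exposed} if, given $x_{-j}$, it is bought for every $x_j\le w$. This holds in particular if $t_j<\phi_j(w)$. An exposed item is bought with conditional probability at least $w/2$, and at most $r$ items are bought. So the number $Y'$ of exposed items satisfies
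\begin{equation}\label{eq:exposed}
\E Y'\le2r/w.
\end{equation}

\paragraph{Proof of part (b).}
If $w/m\le\sqrt r$, apply \eqref{eq:few}. Otherwise, apply it to the first cell of $A$ only. Every other cell has $I^*\subseteq(w,1]$. For fixed $x_{-i}$, the function $\Psi$ has at most one jump in $x_i$. So $\int\Psi g_{i,I}\,dx_i$ is nonzero for at most three of these cells, and for none unless $i$ is exposed. As $\E Y'\le\min\{n,2r/w\}\le\sqrt{2nr/w}$, their total contribution is at most
\[
C\|\Psi\|_\infty\sqrt{mL/N}\,\sqrt{nr/w}\le C\|\Psi\|_\infty\sqrt{Lnr^{1/2}/N}.
\]

\paragraph{Windows.}
We turn to part (a). Let $R=\lceil r^{1/4}\rceil$. In what follows a cell $I$ is attached to an item $i$, whose index we suppress. Let
\[
V_I=\Big[\inf_{I^*}\phi_i,\ \sup_{I^*}\phi_i\Big],
\]
and let $d_I$ and $c_I$ be its length and midpoint. If $d_I=0$, then $\Psi$ is constant in $x_i\in I^*$. Such a cell contributes nothing, and we discard it. The remaining cells have $d_I\ge m/B\ge1/(NB)$. This is our only use of the resolution. By monotonicity of $\phi_i$,
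\begin{equation}\label{eq:overlap}
\text{a real number lies in the interior of at most three intervals $V_I$ of one item.}
\end{equation}

The \emph{window} of $I$ is $W_I=[c_I-Rd_I,\,c_I+Rd_I]$. Any number $t$ lies in $O(RL)$ windows of one item. Indeed, if $t\in W_I$ and $d_I\in[d,2d)$, then $V_I\subseteq[t-4Rd,t+4Rd]$. By \eqref{eq:overlap} there are at most $24R$ such cells, and $O(L)$ dyadic values of $d$ cover all cells.

Set aside the first $R+1$ and the last $R+1$ cells of $A$, and the cells whose window contains $\phi_i(w)$. By \eqref{eq:few} with $K=O(RL)$, their contribution is within the claimed bound. Call the other cells \emph{free}. A free cell satisfies Lemma~\ref{lem:decomp}(ii), and its window lies strictly below $\phi_i(w)$.

\paragraph{Localization.}
Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Define
\[
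a_I(t)=\chi\Big(\frac{t-c_I}{Rd_I}\Big),\qquad
X_i=\frac1{\mu_i(x_i)}\sum_{I\text{ free}}g_{i,I}(x_i)\,a_I\big(t_i(v_{-i})\big).
\]
Fix $x_{-i}$. If $t_i\in V_I$, then $a_I(t_i)=1$. If $t_i\notin V_I$, then $\Psi$ is constant on $I^*$ by Lemma~\ref{lem:threshold}(a), so $\int\Psi g_{i,I}\,dx_i=0$. The contribution of the free cells is therefore exactly $\E[\Psi\sum_iX_i]$. By Cauchy--Schwarz, it remains to bound $\E(\sum_iX_i)^2$.

At most $O(RL)$ of the numbers $a_I(t_i)$ are nonzero, so \eqref{eq:diag} gives $\E X_i^2\le CRL^2/N$. For the cross terms we use the following claim, proved in Section~\ref{sec:cross}.

\begin{Claim}\label{clm:cross}
For $i\ne j$,
\[
|\E[X_iX_j]|\le\frac{CL}{NR^3}\Big(\Pr[x_i\in A,\ j\text{ exposed}]+\Pr[x_j\in A,\ i\text{ exposed}]\Big).
\]
\end{Claim}

Let $Y$ be the number of items with $x_i\in A$. Its mean and variance are at most $3nw/2$. By \eqref{eq:exposed} and $Y'\le n$,
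\[
\E[YY']\le\E Y\cdot\E Y'+\sqrt{\operatorname{Var}(Y)\cdot n\,\E Y'}\le3nr+n\sqrt{3r}\le5nr.
\]
Summing Claim~\ref{clm:cross} over all pairs gives
\[
\E\Big(\sum_iX_i\Big)^2\le\frac{CL}{N}\Big(nRL+\frac{nr}{R^3}\Big)\le\frac{CL^2nr^{1/4}}{N},
\]
which proves part (a). \qed

\subsection{Two Items Are Nearly Uncorrelated: Proof of Claim~\ref{clm:cross}}\label{sec:cross}

Fix all coordinates other than $i$ and $j$. Then $t_i$ is a function of $v_j$, and $t_j$ is a function of $v_i$. Let $I$ and $J$ range over the free cells of $i$ and of $j$, respectively. The densities $\mu_i,\mu_j$ cancel, so the conditional expectation of $X_iX_j$ is
\begin{equation}\label{eq:pair}
\sum_{I,J}\Big(\int g_{j,J}(y)\,a_I\big(t_i(\phi_j(y))\big)\,dy\Big)\Big(\int g_{i,I}(x)\,a_J\big(t_j(\phi_i(x))\big)\,dx\Big).
\end{equation}

\paragraph{Bounding one term.}
Let $e_J$ indicate that the interior of $V_J$ contains a kink of $t_i$, and put
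\[
\alpha_{IJ}=\frac1{Rd_I}\,\big|\{z\in V_J:\ t_i'(z)=\pm1,\ t_i(z)\in W_I\}\big|.
\]
Define $e_I$ and $\alpha_{JI}$ by exchanging the roles of the two items. We have $|a_I'|\le C/(Rd_I)$ and $|a_I''|\le C\one_{W_I}/(Rd_I)^2$. By Lemma~\ref{lem:threshold}(b), the derivative of $a_I\circ t_i$ has total variation at most $C(\alpha_{IJ}+e_J)/(Rd_I)$ in the interior of $V_J$. So on $V_J$, the function $a_I\circ t_i$ differs from an affine function by at most $d_J$ times this amount.

By Lemma~\ref{lem:decomp}(i) and (ii), affine functions of $\phi_j$ integrate to zero against $g_{j,J}$. The first factor in \eqref{eq:pair} is thus at most
\[
C\sqrt{mL/N}\cdot\frac{d_J}{Rd_I}\,(\alpha_{IJ}+e_J)
\]
in absolute value. The second factor has the symmetric bound. The lengths $d_I,d_J$ cancel in the product, and the $(I,J)$ term has absolute value at most
\begin{equation}\label{eq:term}
\frac{CmL}{NR^2}\,(\alpha_{IJ}+e_J)(\alpha_{JI}+e_I).
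\end{equation}

\paragraph{Summing the terms.}
Lemma~\ref{lem:threshold}(b) and \eqref{eq:overlap} give
\[
\sum_J\alpha_{IJ}\le6,\qquad\sum_Je_J\le6,\qquad\alpha_{IJ}\le\frac{d_J}{Rd_I},
\]
and the same with the items exchanged. The last inequality and its counterpart imply $\min\{\alpha_{IJ},\alpha_{JI}\}\le1/R$. Hence $\alpha_{IJ}\alpha_{JI}\le(\alpha_{IJ}+\alpha_{JI})/R$.

Let $U_i=\{x\in A:t_j(\phi_i(x))<\phi_j(w)\}$, and let $\mathcal I$ be the set of free $I$ for which $I^*$ meets $U_i$. Define $U_j$ and $\mathcal J$ symmetrically. Each window $W_J$ lies below $\phi_j(w)$ and each $W_I$ lies below $\phi_i(w)$. So a nonzero term of \eqref{eq:pair} has $I\in\mathcal I$ and $J\in\mathcal J$, and we may assume that both sets are nonempty. Then
\begin{equation}\label{eq:sum}
\sum_{I\in\mathcal I,\,J\in\mathcal J}(\alpha_{IJ}+e_J)(\alpha_{JI}+e_I)\le\frac{6(\#\mathcal I+\#\mathcal J)}{R}+108.
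\end{equation}

Since $t_j\circ\phi_i$ is monotone, $U_i$ is a segment at one end of $A$. Count cells from that end. The first $R+1$ are not free, so some cell of $\mathcal I$ has position at least $R+1+\#\mathcal I$. Thus $U_i$ contains the first $R+\#\mathcal I-1$ cells, and $R+\#\mathcal I\le2|U_i|/m$. The same holds for $j$. So \eqref{eq:sum} is at most $C(|U_i|+|U_j|)/(Rm)$, and by \eqref{eq:term} the absolute value of \eqref{eq:pair} is at most
\[
\frac{CL}{NR^3}\big(|U_i|+|U_j|\big).
\]
Finally, $\mu_i\ge1/2$, and $j$ is exposed whenever $x_i\in U_i$. So $|U_i|$ is at most twice the conditional probability that $x_i\in A$ and $j$ is exposed, and similarly for $|U_j|$. Averaging over the other coordinates proves the claim. \qed

\subsection{Several Buyers}

A \emph{sequential mechanism} visits each of $T$ independent buyers once. It selects the next buyer, and a rank-$r$ menu for that buyer, as any function of the earlier choices.

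\begin{Corollary}\label{cor:seq}
Suppose every buyer has a product distribution of resolution $B$. Then $Tnr^{1/4}\eps^{-2}\cdot\mathrm{polylog}(TnB/(\eps\delta))$ samples per buyer suffice to estimate the law of the whole sequence of choices to total variation distance $\eps$, simultaneously for all sequential mechanisms.
\end{Corollary}
\begin{proof}
By Theorem~\ref{thm:upper}(a) and a union bound, we can ensure $d_H^2\le\eps^2/(2T)$ for every buyer and every menu. By backward induction over the visits, the true and estimated laws of the sequence satisfy $1-d_H^2\ge(1-\eps^2/(2T))^T\ge1-\eps^2/2$.
\end{proof}

\section{$n^2r^2/\eps^3$ Upper Bound for Query Complexity}\label{sec:query-upper}

\begin{Theorem}\label{thm:query-upper}
For product distributions of resolution $B$, demand estimation can be solved with $O(n^2r^2\eps^{-3}\log^3(2nB/(\eps\delta)))$ pricing queries.
\end{Theorem}

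\begin{proof}
Let $\mathcal P$ be the ordered set of fractions in $[0,1]$ with denominator at most $\lceil2nB/\eps\rceil$. Round all values down to $\mathcal P$. This does not affect queries at prices in $\mathcal P$, and by \eqref{eq:hybrid} it changes each demand by at most $\eps/2$. So we may assume that $\bD$ is supported on $\mathcal P^n$ and aim for error $\eps/2$.

\medskip\noindent\textbf{The algorithm.}
Let $\gamma=\eps/(8r)$ and $H_i(p)=\log(\Pr[v_i\ge p]+r/n)$. By Bernstein's inequality, $O(nr^{-1}\gamma^{-2}\log(n\,\#\mathcal P/\delta))$ queries give an estimate $\hat H_i(p)$ within $\gamma/4$ of $H_i(p)$, except with probability $\delta/(n\,\#\mathcal P)$. Each pair $(i,p)$ is estimated at most once, so we assume that all estimates are accurate. For each item, do the following.
\begin{enumerate}
\item Start with the interval $[0,1]$, and estimate $H_i$ at its endpoints.
\item If a current interval $[a,b]$ has a point of $\mathcal P$ in its interior and $\hat H_i(a)-\hat H_i(b)>\gamma$, split it at a median point of $\mathcal P\cap(a,b)$ and estimate $H_i$ there. Repeat until no interval can be split.
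\item Output any distribution $E_i$ on $\mathcal P$ whose corresponding function $H_i'$ is within $\gamma/4$ of all the estimates. One exists, namely $D_i$.
\end{enumerate}

\medskip\noindent\textbf{Bounding the number of queries.}
The intervals split at one depth of the recursion have disjoint interiors, and $H_i$ drops by at least $\gamma/2$ on each. Its total drop is at most $\log(1+n/r)$. So $O(\gamma^{-1}\log(2n)\log\#\mathcal P)$ prices are estimated per item, which gives the stated total. The algorithm stops if it exceeds this budget.

\medskip\noindent\textbf{Bounding the error.}
By monotonicity and the stopping rule, $|H_i-H_i'|\le3\gamma/2$ on $\mathcal P$. So the tail probabilities $q,q'$ of $D_i,E_i$ at any price satisfy $|q-q'|\le2\gamma(\min\{q,q'\}+r/n)$. Let $\Pr_u$ refer to the product of the mixtures $(1-u)D_i+uE_i$. For any set $\mathcal O$ of options, the product rule and Lemma~\ref{lem:threshold}(a) give
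\[
\Big|\frac{d}{du}\Pr\nolimits_u[\mathcal O]\Big|\le2\gamma\sum_i\Big(\Pr\nolimits_u[i\text{ is bought}]+\frac rn\Big)\le4\gamma r=\frac\eps2.
\]
Integrating over $u\in[0,1]$ completes the proof.
\end{proof}

\appendix

\section{$nr^{1/4}/\eps^2$ and $nr^{1/3}/\eps^2$ Lower Bounds for Sample Complexity}\label{sec:sample-lower}

In both appendices $r\ge r_0$ is large, and
\[
s=\lfloor r/8\rfloor\ge r/16,\qquad n'=\lfloor n/4\rfloor,\qquad q=s/n'\le1/2,\qquad\lambda=10^{-4}.
\]
There are $n'$ \emph{main} items with random values ($n'+1$ in Appendix~\ref{sec:query-lower}), and $4s$ \emph{auxiliary} items of value $1$. All other items have value $0$.

\subsection{From Labels to Revenue}

A \emph{labeled list} is a finite ordered list of options on the main items, each with a label in $\{0,1\}$. Bundles may have any size, prices may have any sign, and the buyer must take the first best option. For main values $v$ in $[0,1]$, let $\psi(v)$ be the chosen label and $Y(v)$ the number of nonzero values. We require that the chosen bundle never contains an item of value zero.

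\begin{Lemma}\label{lem:embed}
Fix a distribution $\bD^0$ of $v$. For every labeled list there is a rank-$r$ menu in which a buyer with main values $\lambda v$ pays
\[
f(v)=s\,\psi(v)+\mathrm{const}+\err(v)\in[0,4s],\qquad|\err(v)|\le4\lambda s+s\,\one[Y(v)>4s],
\]
and for which $\E_{\bD^0}f=2s$.
\end{Lemma}
\begin{proof}
Delete the options with more than $4s$ items. The choice is unchanged when $Y\le4s$. Shift all prices so that the smallest is zero. The buyer then has nonnegative utility and so pays at most $4s$. Multiply all prices by $\lambda$, to match the scaled values.

To each option with label $1$, add $s$ fixed auxiliary items and raise the price by $s$. To every option, add the other $3s$ auxiliary items and raise the price by a common amount in $[0,2s]$, chosen so that $\E_{\bD^0}f=2s$. Neither step changes the choice. Finally, append $(\emptyset,0)$. It is never chosen, because the buyer's utility is at least $s$. All bundles have size at most $8s\le r$.
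\end{proof}

We describe main values before the scaling by $\lambda$, which multiplies the resolution by a constant.

\subsection{The Hard Instance}

Fix distinct points $a_1,b_1,\dots,a_k,b_k\in(0,1]$. Under $\bD^0$, the main values are independent. Each is $0$ with probability $1-q$ and is otherwise uniform on these points. Write $\E_0$ for expectation under $\bD^0$, and let $e_j=\one_{\{a_j\}}-\one_{\{b_j\}}$. For $\sigma\in\{\pm1\}^{n'\times k}$, put
\[
Z_\sigma=\frac1{\sqrt s}\sum_{i,j}\sigma_{ij}\,e_j(v_i).
\]
The variables $e_j(v_i)$ are orthogonal, with mean zero and second moment $q/k$. So $\E_0Z_\sigma^2=1$. Call the $2k$ points \emph{detectable} if for every $\sigma$ some labeled list satisfies $\E_0[\psi Z_\sigma]\ge1/100$.

\begin{Lemma}\label{lem:testing}
If the $2k$ points are detectable, there is a class of rank-$r$ menus for which menu selection requires $\Omega(nk/\eps^2)$ samples, on distributions with the same support as $\bD^0$.
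\end{Lemma}
\begin{proof}
Let $M_\sigma$ be the menu that Lemma~\ref{lem:embed} produces from the list for $\sigma$, and let $f_\sigma$ be its payment. The class consists of these menus. Chebyshev's inequality gives $\Pr[Y>4s]\le1/(9s)$. By Cauchy--Schwarz,
\[
\E_0[f_\sigma Z_\sigma]\ge s/100-4\lambda s-\sqrt s/3\ge s/200.
\]

Let $\eta=20000\eps$. For $\tau\in\{\pm1\}^{n'\times k}$, let $\bD^\tau$ be the product distribution whose $i$th marginal has density $1+\eta s^{-1/2}\sum_j\tau_{ij}e_j$ relative to that of $\bD^0$. Expanding the product, its density relative to $\bD^0$ is $1+\eta Z_\tau$ plus a remainder of second moment $(1+\eta^2/n')^{n'}-1-\eta^2\le\eta^4$. Therefore
\begin{equation}\label{eq:linear}
\big|\rev_{\bD^\tau}(M_\sigma)-2s-\eta\,\E_0[f_\sigma Z_\tau]\big|\le4s\eta^2.
\end{equation}
We can write $\E_0[f_\sigma Z_\tau]=\langle u_\sigma,\tau\rangle$, where $\|u_\sigma\|_2^2\le16s^2/(n'k)$ by Bessel's inequality.

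Draw $\tau$ uniformly, and give the learner $N$ samples from $\bD^\tau$. The likelihood factorizes over the pairs $(i,j)$. So given the samples, the $\tau_{ij}$ are independent, with some means $\bar\tau_{ij}$. Flipping one $\tau_{ij}$ changes the law of a sample by at most $8\eta^2/(n'k)$ in $\chi^2$-divergence, and hence in KL divergence. Moreover, $\E|\bar\tau_{ij}|$ equals the total variation distance between the laws of the samples given $\tau_{ij}=1$ and given $\tau_{ij}=-1$. By convexity and Pinsker's inequality,
\[
\E\bar\tau_{ij}^2\le\E|\bar\tau_{ij}|\le2\eta\sqrt{N/(n'k)}.
\]
If the learner outputs $M_{\hat\sigma}$, then
\[
\E\langle u_{\hat\sigma},\tau\rangle^2\le\frac{16s^2}{n'k}\big(1+\E\|\bar\tau\|_2^2\big)\le16s^2\Big(\frac1{n'k}+2\eta\sqrt{\frac N{n'k}}\Big).
\]
For $N\le cn'k/\eta^2$ and large $r_0$, this is less than $\frac13(s/400)^2$. So with probability more than $2/3$ we have $\langle u_{\hat\sigma},\tau\rangle\le s/400$. In that case, by \eqref{eq:linear}, $M_\tau$ earns more than $M_{\hat\sigma}$ by at least $\eta s/400-8s\eta^2$. For small $\eps_0$, this is at least $\eta s/800>\eps r$.
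\end{proof}

It remains to construct detectable points.

\subsection{Detectable Points on a Uniform Grid}

A \emph{tariff} consists of an entry fee and item prices $t_i\ge0$. It offers every bundle $S$ at the fee plus $\sum_{i\in S}t_i$. The buyer's best utility from it is
\[
\sum_iv_i-\sum_i\min\{v_i,t_i\}-\text{fee}.
\]
A finite family of labeled tariffs gives a labeled list. We order its options by size, so that items of value zero are never bought.

We use the logit formula \cite{McF74}: if independent standard Gumbel variables are added to finitely many numbers $u_a$, then index $a$ attains the maximum with probability proportional to $e^{u_a}$.

For weights $w$ on a grid $\mathcal G=\{0,\theta,\dots,K\theta\}$, define
\[
\Phi_w(v)=\sum_{t\in\mathcal G}w(t)\,e^{-\min\{v,t\}}.
\]

\begin{Claim}\label{clm:weights}
Suppose $K\theta\le3$, and let $b:\mathcal G\to\mathbb R$ vanish at $0$ and at $K\theta$. For any $w$ there is $w'$ with $\Phi_{w'}=\Phi_w+b$ on $\mathcal G$ and $\|w'-w\|_\infty\le C\|b\|_\infty/\theta$.
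\end{Claim}
\begin{proof}
For an interior grid point $t$ and any $v\in\mathcal G$, checking the cases $v<t$, $v=t$ and $v>t$ gives
\[
e^{-\min\{v,t-\theta\}}-(1+e^\theta)\,e^{-\min\{v,t\}}+e^\theta e^{-\min\{v,t+\theta\}}=e^{-t}(e^\theta-1)\,\one[v=t].
\]
The coefficient on the right is at least $e^{-3}\theta$. Take the linear combination of these identities whose right side is $b$. Each weight occurs in at most three of them.
\end{proof}

\begin{Lemma}\label{lem:grid}
For $k=\lfloor cs^{1/4}\rfloor$ and $K=2k+1$, the points $1/K,\dots,2k/K$ are detectable.
\end{Lemma}
\begin{proof}
Let $\theta=1/K$, and let $w_i^-\equiv1/(K+1)$ for every $i$. Put $\gamma_i=s^{-1/2}\sum_j\sigma_{ij}e_j$. By Claim~\ref{clm:weights}, there are weights $w_i^+$ with $\Phi_{w_i^+}=e^{\gamma_i}\Phi_{w_i^-}$ on $\mathcal G$. They differ from $w_i^-$ by at most $CK/\sqrt s$, so they are positive when $c$ is small.

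For each sign $\xi\in\{\pm1\}$ and each $t\in\mathcal G^{n'}$, create a tariff with item prices $t$, label $(1+\xi)/2$, and fee
\[
-G_{\xi,t}-\sum_i\log w_i^\xi(t_i),
\]
where the $G_{\xi,t}$ are independent Gumbel variables. For fixed $v$, the logit formula shows that the chosen tariff has sign $\xi$ with probability proportional to $\prod_i\Phi_{w_i^\xi}(v_i)$. The ratio of the two products is $e^{Z_\sigma}$. Hence $\E[\xi\mid v]=\tanh(Z_\sigma/2)$.

For all real $z$,
\begin{equation}\label{eq:tanh}
z\tanh(z/2)\ge z^2/2-z^4/24.
\end{equation}
Also $\E_0Z_\sigma^4\le3+1/s\le4$. So $\E[\psi Z_\sigma]=\frac12\E_0[Z_\sigma\tanh(Z_\sigma/2)]\ge1/6$. Some realization of the fees does at least as well as this average.
\end{proof}

Lemmas~\ref{lem:testing} and~\ref{lem:grid} prove the lower bound in Theorem~\ref{thm:main}. The resolution is $K/\lambda=O(r^{1/4})$.

\subsection{Detectable Points at Many Scales}

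\begin{Lemma}\label{lem:scales}
For $k=\lfloor cs^{1/3}\rfloor$ and all sufficiently small $\zeta>0$, the points $a_j=\zeta^j$ and $b_j=2\zeta^j$, $j\in[k]$, are detectable.
\end{Lemma}
\begin{proof}
Use the grid $\mathcal G=\{0,1,2,3\}$. Let $\omega=1/(100k)$, $\beta=\sqrt{k/s}$, and $w_{ij}^-=(1,\omega,\omega,\omega)$. By Claim~\ref{clm:weights}, there are weights $w_{ij}^+$ with
\[
\Phi_{w_{ij}^+}=\exp\big(\beta\sigma_{ij}(\one_{\{1\}}-\one_{\{2\}})\big)\,\Phi_{w_{ij}^-}\quad\text{on }\mathcal G.
\]
They differ from $w_{ij}^-$ by at most $C\beta$, which is at most $\omega/2$ when $c$ is small.

\medskip\noindent\textbf{The tariffs.}
A \emph{path} has $k$ stages. Let $F_1$ be the set of main items. Stage $j$ selects a sign $\xi_j$ and a vector $t^j\in\mathcal G^{F_j}$, and sets $F_{j+1}=\{i\in F_j:t_i^j=0\}$. Attach an independent Gumbel variable to every nonempty prefix of a path. For a given path, write $G_j$ for the variable of its prefix of length $j$.

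Each path defines a tariff. An item that leaves at stage $j$ has price $\zeta^jt_i^j$, and an item that never leaves has price $0$. The fee is
\[
-\sum_j\zeta^j\Big(G_j+\sum_{i\in F_j}\log w_{ij}^{\xi_j}(t_i^j)\Big).
\]
Regard a value profile as an assignment of the symbols $0,a_j,b_j$ to the items, so that its law does not depend on $\zeta$. Let $y_{ij}=\lim_{\zeta\to0}\min\{v_i/\zeta^j,3\}\in\mathcal G$. As $\zeta\to0$, the utility of the tariff is $\sum_iv_i+\sum_j\zeta^j(U_j+o(1))$, where
\[
U_j=G_j+\sum_{i\in F_j}\Big(\log w_{ij}^{\xi_j}(t_i^j)-\min\{y_{ij},t_i^j\}\Big).
\]
The $j$th summand, including its $o(1)$ term, depends only on the first $j$ stages of the path.

The \emph{greedy path} maximizes $U_1$, then $U_2$, and so on. Almost surely there are no ties at any of the finitely many profiles. Fix such Gumbel variables. Comparing any other path with the greedy path at the first stage where they differ shows that, for all small $\zeta$, the buyer chooses the greedy path at every profile.

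\medskip\noindent\textbf{The greedy path.}
We now average over both the profile and the Gumbel variables. Let $\mathcal F_j$ record which pair $\{a_l,b_l\}$, if any, contains each value, the exact values in the pairs $l\le j$, and the first $j$ stages of the greedy path. Given $\mathcal F_{j-1}$, the nonzero variables $e_j(v_i)$ are independent uniform signs.

Let $\Sigma_j=\sum_i\sigma_{ij}e_j(v_i)$, and let $\Sigma_j'$ be the same sum over $i\in F_j$. The logit formula gives
\[
\E[\xi_j\mid\mathcal F_{j-1},v]=\tanh(\beta\Sigma_j'/2).
\]
So $(\xi_j)$ and $(\Sigma_j)$ are both martingale difference sequences, and $\E[\xi_j\Sigma_j]=\E[\Sigma_j'\tanh(\beta\Sigma_j'/2)]$.

Given $v$, the earlier stages and $\xi_j$, an item of $F_j$ receives $t$ with probability proportional to $w_{ij}^{\xi_j}(t)e^{-\min\{y_{ij},t\}}$. It therefore leaves with probability at most $10\omega=1/(10k)$. So given $v$, every item belongs to $F_j$ with probability at least $0.9$. The number of values in pair $j$ is binomial with mean $s/k=\beta^{-2}\ge3$. It follows that
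\[
\E(\beta\Sigma_j')^2\ge0.9\qquad\text{and}\qquad\E(\beta\Sigma_j')^4\le3(1+\beta^2)\le4.
\]
By \eqref{eq:tanh}, $\E[\xi_j\Sigma_j]\ge1/(4\beta)$. For $\Xi=k^{-1/2}\sum_j\xi_j$, orthogonality of martingale differences now gives
\[
\E[\Xi Z_\sigma]=\frac1{\sqrt{ks}}\sum_j\E[\xi_j\Sigma_j]\ge\frac14.
\]

\noindent\textbf{The labels.}
Let $\bar\Xi$ be $\Xi$ truncated to $[-10,10]$. Azuma's inequality gives $\Pr[|\Xi|>z]\le2e^{-z^2/2}$, so $\E(\Xi-\bar\Xi)^2\le10^{-4}$. Hence $\E[\bar\Xi Z_\sigma]\ge0.24$. Label each path $1$ independently with probability $1/2+\bar\Xi/20$, computed from its own signs. Then $\E[\psi Z_\sigma]\ge0.012$. For each $\sigma$, fix tie-free Gumbel variables and labels that achieve at least this value. Finally, take $\zeta$ small enough for all of the finitely many $\sigma$.
\end{proof}

Lemmas~\ref{lem:testing} and~\ref{lem:scales} prove the lower bound in Theorem~\ref{thm:arbitrary}.

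\section{$n^2r^2/\eps^3$ Lower Bound for Query Complexity}\label{sec:query-lower}

\paragraph{The hard instance.}
Let $k=\lfloor s/(800\eps)\rfloor$, and measure main values and prices in units of $1/(4k)$. Under $\bD^0$, each of $n'$ main items has value $0$ with probability $1-q$, and is otherwise uniform on $\{1,\dots,4k\}$. One further main item, the \emph{coin}, has value $0$ or $2$ with equal probability. Put $\pi=q/(4k)$ and $\eta=n'\pi=s/(4k)\in[200\eps,400\eps]$. For $\tau\in[k]^{n'}$, obtain $\bD^\tau$ by replacing the value $2\tau_i-1$ of item $i$ with $2\tau_i$. The resolution is $4k/\lambda=O(r/\eps)$.

For $\sigma\in[k]^{n'}$, consider the following labeled list. Item $i$ has price $2\sigma_i-1$, and the coin has price $1$. Every bundle is offered at the sum of its prices, plus $1/2$ if its size is odd. Odd bundles have label $1$. The buyer takes every item whose value exceeds its price by at least $1$, and no item whose value is below its price by at least $1$. Let $M_\sigma$ be the menu given by Lemma~\ref{lem:embed}. The class consists of these menus.

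\begin{Lemma}\label{lem:query-loss}
If $\sigma$ and $\tau$ differ in at least $n'/2$ coordinates, then $\rev_{\bD^\tau}(M_\tau)-\rev_{\bD^\tau}(M_\sigma)>\eps r$.
\end{Lemma}
\begin{proof}
If some value equals its price, the buyer uses that item to make the bundle even. Otherwise the coin makes the bundle odd with probability $1/2$. So under $\bD^\tau$ the expected label is $\frac12(1-\pi)^{d}$, where $d$ is the Hamming distance between $\sigma$ and $\tau$. Under $\bD^0$ it is $\frac12(1-\pi)^{n'}$.

Let $Y_0$ be the number of nonzero main values other than the coin. It has mean $s$ and variance at most $s$. When $Y_0\ge4s$ we have $Y_0\le\frac4{9s}(Y_0-s)^2$, so $\E[Y_0\one[Y_0\ge4s]]\le4/9$. The replacement that defines $\bD^\tau$ preserves $Y_0$. Given $Y_0$, it changes the profile with probability at most $Y_0/(4k)$. So the expectations of $\err$ under $\bD^0$ and $\bD^\tau$ differ by at most
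\[
\frac2{4k}\Big(4\lambda s^2+\frac{4s}9\Big)\le\frac{s\eta}{100}.
\]
Hence $\rev_{\bD^\tau}(M_\sigma)$ is within $s\eta/100$ of $2s+\frac s2\big((1-\pi)^d-(1-\pi)^{n'}\big)$. Comparing $d=0$ with $d\ge n'/2$, and using $\eta\le1$, the loss is at least
\[
\frac s2\big(1-e^{-\eta/2}\big)-\frac{s\eta}{50}\ge\frac{s\eta}{10}>\eps r.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:query-info}
Let $\tau$ be uniform. A learner that makes at most $Q=cn'k^3/q$ queries guesses at least $n'/2$ coordinates of $\tau$ correctly with probability at most $2/5$.
\end{Lemma}
\begin{proof}
Let $Q'=10Q/n'$. In any run, at most $n'/10$ items receive more than $Q'$ queries. Fix $i$ and $\tau_{-i}$, and stop the learner if it is about to exceed $Q'$ queries to item $i$. Let $P_j$ be the law of the stopped run when $\tau_i=j$, and let $P_0$ be its law when item $i$ is unperturbed. Let $\mathcal E_j$ be the event that the learner is not stopped and guesses $\tau_i=j$. These events are disjoint.

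The laws $P_0$ and $P_j$ differ only through queries to $i$ at prices in $(2j-1,2j]$. Let $Q_j$ be the expected number of these under $P_0$, so that $\sum_jQ_j\le Q'$. For such a query, the two success probabilities lie in $[q/2,q]$ and differ by $\pi$. Their KL divergence is at most $4\pi^2/q=q/(4k^2)$. The chain rule, Pinsker's inequality and concavity give
\[
\frac1k\sum_jP_j(\mathcal E_j)\le\frac1k+\frac1k\sum_j\sqrt{\frac{Q_jq}{8k^2}}\le\frac1k+\sqrt{\frac{Q'q}{8k^3}}\le\frac1{10}
\]
for small $c$. So the expected number of correct guesses is at most $n'/10+n'/10$. Markov's inequality completes the proof.
\end{proof}

By Lemmas~\ref{lem:query-loss} and~\ref{lem:query-info}, a learner that succeeds with probability $2/3$ needs $\Omega(n'k^3/q)=\Omega(n^2r^2/\eps^3)$ queries. Together with Theorem~\ref{thm:query-upper}, this proves Theorem~\ref{thm:query}.

\end{document}
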